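# The Price of Autonomy in Thermodynamic Machine Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** An efficient agent driven by an external protocol produces work equal, up to a constant, to the log-likelihood of its model. Does learning still pay when the controller is removed? We answer this for single information ratchets with arbitrary finite memory and time-reversal-even states, which meet one symbol of an $A$-letter alphabet at a time through a fixed transition matrix. Over stationary environments, the largest gap between the free energy per symbol and the work of the best such agent is $k_BT(\ln\ln A+1+o(1))$ as $A\to\infty$. For each model size, one detailed-balanced ratchet, fixed in advance, earns on every long input the work of the maximum-likelihood model less this price. For even $A$, thermal relaxation in a fixed energy landscape does the same for a further $k_BT\ln16$ per symbol. Conversely, below a free-energy threshold with the same asymptotics, there are finite-state environments that yield arbitrarily little work to all such agents, and in which every agent that predicts appreciably loses work. The threshold exceeds $k_BT/8$ already for bits.

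## I. Introduction

Can a physical system profit from learning when nothing outside it directs its operation? The question is as old as Maxwell's demon, whose apparent intelligence has gradually been replaced by mechanism. Boyd, Crutchfield, and Gu [1] gave it a quantitative setting. In units of $k_BT$, their efficient agent with model $\theta$ extracts from data $y_{0:L}$ over $A$ letters the work

$$\langle W^\theta_{|y_{0:L}}\rangle=\ell(\theta|y_{0:L})+L\ln A, \tag{1}$$

where $\ell$ is the log-likelihood. Selecting for work therefore selects for likelihood.

Two services in that construction come from outside. A controller takes the agent's Hamiltonian through a time-asymmetric protocol for every symbol, and a selector compares candidate agents on copies of the data. Reference [1] ends by asking whether learning could be a natural tendency of physical systems. To address this we remove both services. What remains is the autonomous information ratchet [2, 3]. Such ratchets fall short of the Second Law bound on uncorrelated inputs [4], and their optimal design for correlated inputs was left open in Ref. [5].

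We determine asymptotically the worst-case cost of autonomy, with no limit on the size of the agent's finite memory. Sections II and III fix the setting. Section IV constructs an agent that needs neither controller nor selector. It attains Eq. (1) for the best model of a given size, less about $\ln\ln A+1$ per symbol. Section V shows that below about the same free energy the correspondence can reverse, so that prediction costs more work than it returns. Section VI combines the two results, and Sec. VII relates them to earlier work. The proofs are in the appendices.

## II. Framework

We set $k_BT=1$. Symbols lie in an alphabet $\mathcal Y$ of size $A\ge2$. The tape advances by one symbol per step.

An *autonomous agent* is a finite memory $\mathcal X$ and a stochastic matrix $M$ on $\mathcal X\times\mathcal Y$, with $M_{z\to z'}>0$ exactly when $M_{z'\to z}>0$. At step $t$ it maps memory and input $z=(X_t,Y_t)$ to memory and output $z'=(X_{t+1},Y'_t)$. The step produces work

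$$w(z\to z')=\ln\frac{M_{z'\to z}}{M_{z\to z'}}. \tag{2}$$

These are the standard ratchet energetics [3, 5]. They presume that states are even under time reversal. The mean of Eq. (2) also bounds the work of any time-symmetric protocol acting on such states, when they are metastable and have equal free energies [7].

Two subclasses matter. An agent is *detailed-balanced* if $w(z\to z')=E(z')-E(z)$ for some energy $E$. It is *relaxing* if, in addition, $M=e^G$ for an irreducible rate matrix $G$ in detailed balance with $E$. This is the realizability condition of Ref. [6]. Our constructions lie in these subclasses, while our impossibility result covers all autonomous agents.

An *environment* is a stationary process $\mu$ over $\mathcal Y$. If its entropy rate is $h_\mu$, its free energy per symbol is $F(\mu)=\ln A-h_\mu$. The initial memory is independent of the tape. Write $W_{u:t}$ for the total work of steps $u,\dots,t-1$. The agent's *work rate* and *prediction gain* are

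$$\mathcal W=\liminf_{L\to\infty}\frac{\langle W_{0:L}\rangle}{L},\qquad 
\mathcal I=\limsup_{L\to\infty}\frac1L\sum_{t<L}\big(\ln A-H[Y_t|X_t]\big).$$

Thus $\mathcal I$ is the best log-likelihood rate, relative to the uniform model, of any predictor that reads the agent's memory. A controlled agent with the correct model has $\mathcal W=\mathcal I=F$.

Let $\mathcal W^*(\mu)$ be the supremum of $\mathcal W$ over autonomous agents. The information processing Second Law [3] gives $\mathcal W^*\le F$, and the idle agent gives $\mathcal W^*\ge0$. The *price of autonomy* is

$$\Delta(A)=\sup_\mu\big(F(\mu)-\mathcal W^*(\mu)\big).$$

The *learning threshold* $F_c(A)$ is the infimum of those $f$ for which $\mathcal W^*$ is bounded away from zero on all environments with $F\ge f$. By definition, $F_c\le\Delta$.

## III. Preliminaries

### A. Maximum Likelihood

As in Ref. [1], models are unifilar machines, such as $\epsilon$-machines, in which the current state and emitted symbol determine the next state. Let $\ell_\sigma(w)$ be the largest log-likelihood of a word $w$ over all such machines with at most $\sigma$ states and all start states. Since the start state is free,

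$$\ell_\sigma(ww')\le\ell_\sigma(w)+\ell_\sigma(w'). \tag{3}$$

The normalized maximum-likelihood distribution [10] on words of length $\tau$ is $P^*_\tau(w)=e^{\ell_\sigma(w)}/Z_\tau$, where

$$Z_\tau\le\sigma^{\sigma A+1}(\tau+1)^{\sigma A}. \tag{4}$$

To see Eq. (4), fix the transition function and start state. Words with the same state–symbol counts share their best-fitting probabilities, so their maximal likelihoods sum to at most one.

### B. Reversed Trajectories

For a transition $e=(xy\to x'y')$, write $\bar e=(x'y'\to xy)$. Along a trajectory $e_0,\dots,e_{L-1}$, Eq. (2) gives $\exp(W_{0:L})\prod_tM(e_t)=\prod_tM(\bar e_t)$. Moreover, $\prod_t(M(\bar e_t)/A)$ is the probability of the reversed trajectory when the same agent starts from the final memory state and reads uniform inputs. So, for every $x$,

$$\sum_{\text{trajectories ending in }x}\exp(W_{0:L})\prod_{t<L}\frac{M(e_t)}A=1. \tag{5}$$

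The sum includes all initial memories, inputs, and outputs. This is the form of the fluctuation theorem [13] that we need.

## IV. Learning without a Controller

### A. Agent Architecture

The agent is a random walker on a tree that leaves its inputs in registers along the way. Let $m=\lceil\ln A\rceil+1$, so that $2\le m\le A$. Take the rooted $m$-ary tree of large depth $n$. An edge from depth $i-1$ to depth $i$ has *level* $i$, and the edges from a vertex to its children have *labels* $1,\dots,m$.

For each level $2,\dots,n-1$ and each label there is one register holding a symbol. It is shared by all edges of that level and label. There are $R=m(n-2)$ registers. Call the root and the leaves *gates*. The memory consists of a vertex $v$, the register contents $b\in\mathcal Y^R$, and, when $v$ is a gate, a *key* $k\in\mathcal Y$.

The *reset well* consists of the joint states at the root with $y=k$ and those at a leaf with $y\ne k$. There are two kinds of step.

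1. **Walk.** Outside the well, the agent discards any key and crosses a uniformly chosen incident edge. If the edge has a register, the agent swaps its content with the tape symbol. Otherwise it replaces the tape symbol by a uniform one. On arriving at a gate, it draws a key uniformly from those that keep the joint state outside the well.
2. **Reset.** Inside the well, the joint state is redrawn from a distribution $\pi$. With probability $1-1/n$ it is a uniform root state of the well. With probability $1/n$, a leaf and register contents are drawn from a positive distribution $\phi(v,b)$, and $(k,y)$ is uniform subject to $k\ne y$.

Let $a(v)=A-1$ at the root and $a(v)=1$ elsewhere. A walk transition has probability $1/(\deg(v)a(v'))$, times $1/A$ on an edge with no register. No transition enters or leaves the well; only the advance of the tape does that. The agent is therefore detailed-balanced, with $E=\ln(a(v)/\deg(v))$ outside the well and $E=-\ln\pi$ inside.

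Appendix A builds $\phi$ from $P^*$, so that a record has low energy when some small model explains it well.

### B. Work–Likelihood Correspondence

Define

$$\Delta_+(A)=1+\ln(3+\ln A).$$

**Theorem 1.** *For every $A\ge2$, $\sigma\ge1$, and $\varepsilon>0$, there are a detailed-balanced agent and a constant $C$ such that, for every initial memory state, every $L$, and every input $y_{0:L}$,*

$$\boxed{\langle W_{|y_{0:L}}\rangle\ \ge\ \ell_\sigma(y_{0:L})+L\ln A-L(\Delta_+(A)+\varepsilon)-C.} \tag{6}$$

*If $A$ is even, the same holds for a relaxing agent with $\Delta_+(A)+\ln16$ in place of $\Delta_+(A)$.*

Appendices A and B give the proof. The average is over thermal noise only. The agent reads the data once, and the cost of clearing its memory is included.

The two parts of the price have a simple origin. Erasing the walker's path costs $\ln(m+1)$ per step. Backtracking overwrites about one symbol in $m$, at a cost of $\ln A$ each. These balance at $m\approx\ln A$.

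## V. Environments That Penalize Prediction

We now show that no other architecture does asymptotically better in the worst case.

### A. Checksum Processes

Fix integers $n$ and $d$, and let $\mathcal S=\mathcal Y^d$ and $N=A^d$. Fix a state $S_0\in\mathcal S$ and a permutation $g_y$ of $\mathcal S$ for each $y\in\mathcal Y$. A *block* begins with $n$ independent uniform data symbols, which drive the recursion

$$S_{t+1}=g_{Y_t}S_t.$$

It ends with the $d$ symbols of the checksum $S_n$. The *checksum process* concatenates independent blocks, with uniformly random phase. It is stationary and ergodic, has a finite $\epsilon$-machine, and has $F=d\ln A/(n+d)$.

### B. Reversal of the Correspondence

For $\lambda,\xi>0$, put $\Lambda=\max\{\ln(1+\xi/\lambda),\,(\lambda+\xi)(e^\xi-1)\}$. Define

$$\kappa(A)=\sup_{\lambda,\xi>0}\Big[1-\lambda+\ln(\lambda+\xi)-\frac\Lambda A\Big],\qquad 
\Delta_-(A)=\frac{\kappa\ln A}{\kappa+\ln A}. \tag{7}$$

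**Theorem 2.** *Let $A\ge2$ and $0<f<\Delta_-(A)$. There are constants $\rho,C>0$ and, for all large $n$, checksum processes $\mu_n$ with $F(\mu_n)\to f$, on which every autonomous agent satisfies*

$$\boxed{\mathcal W\ \le\ -\rho\,\mathcal I+\frac C{\sqrt n}.} \tag{8}$$

*Independent uniformly random permutations give such a process with probability tending to one.*

The constants depend only on $A$ and $f$. The agent may be of any finite size and may be designed with full knowledge of the permutations.

In these environments a controlled agent earns nearly $f$ per symbol. An autonomous agent that merely breaks even has prediction gain at most $C/(\rho\sqrt n)$. Selection for work then favors agents that predict almost nothing.

Appendices C and D give the proof. The idea is that a nearly reversible step must resemble the reverse of the next step, since both use the same matrix. Two successive steps then return the agent to similar beliefs about the running checksum, although the checksum has moved on. Random permutations spread out every small set, so concentrated beliefs cannot survive this without dissipation or loss of information.

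## VI. The Price of Autonomy

**Theorem 3.** *For every $A\ge2$,*

$$\tfrac18<\Delta_-(A)\le F_c(A)\le\Delta(A)\le\Delta_+(A).$$

*As $A\to\infty$, both $F_c(A)$ and $\Delta(A)$ equal*

$$\boxed{\ln\ln A+1+O\!\left(\frac{(\ln\ln A)^2}{\ln A}\right).} \tag{9}$$

*The same statements hold if only detailed-balanced agents are admitted. If only relaxing agents are admitted and $A$ is even, both quantities are $\ln\ln A+O(1)$.*

*Proof.* The order-$j$ Markov approximation of $\mu$ is unifilar with $\sigma=A^j$ states. Hence $\langle\ell_\sigma(Y_{0:L})\rangle\ge-LH[Y_0|Y_{-j:0}]$. Theorem 1, with $j\to\infty$ and $\varepsilon\to0$, gives $\mathcal W^*\ge F-\Delta_+$. For relaxing agents it gives the same with a further $\ln16$ subtracted. Since $\mathcal I\ge0$, Theorem 2 gives $F_c\ge\Delta_-$ in all three classes.

Taking $\lambda=\xi=1/2$ in Eq. (7) gives $\kappa\ge\frac12-(\ln2)/A\ge(1-\ln2)/2$. Since $\Delta_-$ increases with both $\kappa$ and $\ln A$, we get $\Delta_->0.1256$. Taking $\lambda=1/\ln A$ and $\xi=\ln A-2\ln\ln A$ gives

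$$\kappa\ge\kappa_0=\ln\ln A+1-O(\ln\ln A/\ln A).$$

Then $\Delta_-\ge\kappa_0-\kappa_0^2/\ln A$, which matches $\Delta_+$ to the stated accuracy. ∎

For symbols of $B$ bits, the price is thus $\ln B+O(1)$ per symbol. It grows without bound, yet it is a vanishing fraction of the symbol's capacity.

## VII. Earlier Principles of Autonomous Operation

Mandal and Jarzynski [2] introduced the solvable tape-driven demon. Boyd, Mandal, and Crutchfield showed that memory does not help on uncorrelated inputs and that optimal ratchets there miss the Second Law bound [4]. They also designed a ratchet for the period-two input [5]. Stopnitzky *et al.* [6] found numerically that continuous-time relaxation sharply lowers the yield of small ratchets on that input, and they noted spectral obstacles to tracking longer periods. To our knowledge, Theorem 2 is the first to show that essentially all of a fixed free energy can be inaccessible to ratchets of every finite size.

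Riechers *et al.* [7] showed that a prescribed nonreciprocal operation with error $\epsilon$ costs about $\ln(1/\epsilon)$ under time-symmetric control. That tradeoff is the physical ancestor of Eq. (9). Here no operation is prescribed, so the bound must cover every encoding of the past, including random and partial ones.

The closest positive result is due to Merhav [8]. He showed that cascades of autonomous ratchets attain the Second Law bound universally when both the number of stages and the length of the segment read at once grow. Correlations are captured there by coupling to a long segment. Theorem 1 uses one ratchet at a fixed symbol size and captures correlations in its memory.

Several ingredients are borrowed. Normalized maximum likelihood was connected to work extraction by Touzo *et al.* [11] and used for ratchet energies in Ref. [8]. Computing by a drifting random walk goes back to Bennett [12]. The sparseness of small sets in random graphs is classical [14].

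Finally, the failure in Theorem 2 differs from thermodynamic overfitting [9]. It persists with unlimited data and a known environment.

## VIII. Conclusion

Whether learning pays an autonomous ratchet depends on how rich its environment is. Above a threshold of about $\ln\ln A+1$ per symbol, every stationary environment yields work to a sufficiently large member of one fixed family of devices. Below it, some environments make prediction a net loss for every agent.

Some limits should be stated. The bounds meet only as $A\to\infty$, and $\Delta_+(A)<\ln A$ only for $A\ge16$. The exact binary threshold remains open. Our learner is large, and it fits each stretch of data afresh instead of retaining an estimate. The checksum processes have exponentially many states in $n$, and we show that their yield tends to zero, not that it vanishes at finite $n$. Theorem 2 does not cover cascades [8], overlapping reading windows, or memories that are odd under time reversal [15]. It shows that harvesting these environments requires some resource beyond those of Sec. II.

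## Appendix A: Work Production of the Tree Agent

Fix the input. Constants in $O(\cdot)$ depend only on $A$ and $\sigma$.

### 1. Cycles

Whenever a step ends at a gate, the key is uniform and independent of the walker's path so far. The next step is then a reset with probability $1/A$ at the root and $1-1/A$ at a leaf, whatever the input. So, after the first step, the walker's motion is a Markov chain whose law does not depend on the input. We may regard it as continuing beyond time $L$.

A *cycle* consists of the steps after one reset, up to and including the next. The paths of successive cycles are independent and identically distributed. Each starts at the root with probability $1-1/n$. Let $\tau$ be a cycle's length and $J$ the number of its steps that start at a gate. Let $D_t$ be the walker's depth, with the walk killed at the next reset. We use four facts.

(a) The process $m^{-D_t}$, set to zero after killing, is a supermartingale. At a leaf this uses $m\le A$. So from depth $i$ the walker reaches depth $i-1$ before a reset with probability at most $1/m$.

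(b) Each step multiplies the mean of $m^{-D_t/2}$ by at most $\vartheta=2\sqrt m/(m+1)<1$. The probability of surviving $t$ steps is therefore at most $m^{n/2}\vartheta^t$. The probability of surviving them and being at the root is at most $\vartheta^t$. Hence $\langle\tau\rangle=O(n)$ from any start, and $\langle\tau\,\mathbf 1\{\text{cycle ends at the root}\}\rangle=O(1)$. The incomplete cycles at the two ends of the run also have mean length $O(n)$.

(c) Each gate visit ends the cycle with probability at least $1/A$, so $\langle J\rangle\le A$.

(d) By (a), with probability at least $1/8$ a cycle starts at the root, leaves it, and reaches a leaf without returning. Such a cycle has $\tau\ge n$. By Wald's identity, the mean number of cycles begun in $L$ steps is at most $8(L/n+1)$.

### 2. Energy Landscape

Consider an auxiliary experiment. Draw a cycle path $\omega$ from the root, with its probability $P(\omega)$. Draw a word from $P^*_{\tau(\omega)}$ and uniform initial registers, and perform the swaps along $\omega$. Let $\tilde\phi(v,b)$ be the probability of ending at leaf $v$ with registers $b$. This does not depend on $\phi$, and its total mass is at most one. Choose any probability distribution

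$$\phi(v,b)\ge\tfrac12\tilde\phi(v,b)+\tfrac12m^{-n}A^{-R}.$$

Suppose an actual cycle goes from the root to leaf $v$ along $\omega$, reads $w$, uses $c$ distinct registers, and ends with contents $b$. The initial values of those $c$ registers do not affect $b$. Hence

$$\phi(v,b)\ge\tfrac12P(\omega)P^*_\tau(w)A^{c-R}. \tag{A1}$$

Also, $\ln(1/P(\omega))\le\tau\ln(m+1)+J\ln A$.

### 3. Regret of a Cycle

On the well, let $\psi(z)$ be $\ln\pi(z)$ minus its common value on root states. At a leaf,

$$\psi=\ln\frac{\phi(v,b)A^R}{(n-1)(A-1)},\qquad|\psi|=O(n).$$

A reset $z\to z'$ produces work $\psi(z)-\psi(z')$. Credit $\psi(z)$ to the cycle that ends and $-\psi(z')$ to the cycle that begins. Walk steps produce work only when they start or end at a gate, for a total of $O(J)$ per cycle.

Define a cycle's *regret* as $\ell_\sigma(w)+\tau\ln A$ minus its credited work. For a root-to-leaf cycle, Eqs. (4) and (A1) bound the regret by

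$$\tau\ln(m+1)+(\tau-c)\ln A+O\big(J+\ln n+\ln(\tau+1)\big). \tag{A2}$$

The last term has mean $O(\ln n)$ per cycle.

For the other cycles we use $\ell_\sigma\le0$. A root-to-root cycle has regret $O(\tau)$, which contributes $O(1)$ per cycle on average by (b). Every cycle, complete or not, has regret at most $O(\tau+n)$. Cycles starting at a leaf have probability $1/n$, so they too contribute $O(1)$ per cycle. The two incomplete cycles contribute $O(n)$.

### 4. Overwritten Symbols

The number $\tau-c$ counts steps that use no register and steps whose register is used again later in the cycle. There are at most $2J$ of the former.

Consider a step from an interior vertex. With probability $m/(m+1)$ it moves outward. Its register can then be reused only if the walker comes back across that level, which has probability at most $1/m$ by (a).

With probability $1/(m+1)$ it moves inward. Reuse then requires a later outward crossing of that level with the same label. By (a), the mean number of later outward crossings is at most $m/(m-1)$. Each has a uniform label, so reuse has probability at most $1/(m-1)$.

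Altogether, the probability of reuse is at most

$$\frac1{m+1}+\frac1{(m+1)(m-1)}\le\frac1{m-1}.$$

### 5. Total Work

Sum over cycles, using Eq. (3) and, for the error terms, (d) and Wald's identity:

$$\ell_\sigma(y_{0:L})+L\ln A-\langle W_{|y_{0:L}}\rangle\le L\Big(\ln(m+1)+\frac{\ln A}{m-1}\Big)+O\Big(\frac{L\ln n}n+n\Big).$$

The first bracket is at most $\Delta_+(A)$. Taking $n$ large proves Eq. (6). ∎

## Appendix B: Learning by Relaxation

Let $A$ be even and write $y=(\beta,u)\in\{0,1\}\times\mathcal U$. Use the tree with $m=\lceil4\ln A\rceil+1$. Every level and label now has a register, holding an element of $\mathcal U$.

The memory consists of an *edge* of the tree, the contents of all registers except that edge's, and a key bit $k$. In a joint state, regard $u$ as the content of the missing register. A joint state is then an edge, a full register assignment $b$, and two bits $k,\beta$. Let $k\oplus\beta$ select one endpoint of the edge.

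Partition the joint states into wells. For each interior vertex $v$ and each $b$, the $2(m+1)$ states selecting $v$ form a well of energy zero. All states selecting a gate form the reset well, with energy $-\ln\pi$. Here $\pi$ spreads mass $1-1/n$ uniformly over the states selecting the root. It spreads mass $1/n$ over those selecting a leaf according to $\phi(v,b)$, with the key uniform. Let $M^\infty$ equilibrate the joint state within its well.

After each step the key is uniform, so the next input selects either endpoint with probability $1/2$. The motion is again independent of the input. Each step writes the input's $u$ into the current edge's register, and only resets produce work.

The level rises with probability $m/(2(m+1))$, falls with probability $1/(2(m+1))$, and otherwise stays fixed. At levels $1$ and $n$ some of these moves are replaced by resets. Thus (b) holds with the level less one in place of depth and with $\vartheta=\frac12+\sqrt m/(m+1)$. Fact (d) holds with a different constant.

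Define $\phi$ as before, with $A/2$ in place of $A$ as the register size. Since $P(\omega)\ge(2(m+1))^{-\tau}$ and each used register now returns $\ln(A/2)$, Eq. (A2) becomes

$$\tau\ln(4(m+1))+(\tau-c)\ln A+O(\ln n+\ln(\tau+1)).$$

The mean number of visits to any level before a reset is at most the inverse drift, $2(m+1)/(m-1)$. A step lands on a given level-$i$ register with probability at most $1/(m+1)$ from level $i$, and at most half that from each of levels $i\pm1$. So a register is reused with probability at most $4/(m-1)$. The summation in Appendix A now gives a price per symbol of

$$\ln(4(m+1))+\frac{4\ln A}{m-1}\le\Delta_+(A)+\ln16.$$

It remains to make the rates finite and irreducible. Let $\Pi$ have every row equal to the global Gibbs distribution. For $r_1,r_2>0$ put

$$G=r_1(M^\infty-\mathbb 1)+r_2(\Pi-\mathbb 1).$$

This rate matrix is irreducible and in detailed balance with the same energy. Also, $e^G\to M^\infty$ as $r_2\to0$ and then $r_1\to\infty$.

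Fix $L_0$ so large that the additive constant for $M^\infty$ is at most $\varepsilon L_0$. The mean of $\sum(E(z')-E(z))$ over $L_0$ steps is continuous in the transition matrix, and there are finitely many inputs and initial states. So for suitable $r_1,r_2$, replacing $M^\infty$ by $e^G$ changes each such mean by at most $\varepsilon L_0$. Cut the tape into pieces of length $L_0$, apply Eq. (3), and rescale $\varepsilon$. This completes the proof of Theorem 1. ∎

## Appendix C: Small Sets under Random Permutations

For $U\subseteq\mathcal S$, let $\Gamma(U)$ be the set of pairs $(s,y)$ such that $s\in U$ and $g_{y'}g_ys\in U$ for some $y'$.

**Lemma.** *For every $A\ge2$ and $\eta>0$ there is $\delta>0$ with the following property. For independent uniform permutations, with probability tending to one as $N\to\infty$,*

$$|\Gamma(U)|\le(1+\eta)|U|\quad\text{whenever }|U|\le\delta N. \tag{C1}$$

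*Proof.* Let $\eta_0=\eta/(A+1)$, choose $\delta_0>0$ with $e\,2^A\delta_0^{\eta_0}\le1/2$, and put $\delta=\delta_0/(A+1)$. Let $[U,U']$ count the pairs $(s,y)$ with $s\in U$ and $g_ys\in U'$.

If $|U|=u$, any $j$ specified pairs all map into $U$ with probability at most $(u/N)^j$. The probability that some set of size $u$ has $[U,U]>(1+\eta_0)u$ is therefore at most

$$\binom Nu2^{Au}(u/N)^{(1+\eta_0)u}\le\big(e\,2^A(u/N)^{\eta_0}\big)^u.$$

For $1\le u\le\delta_0N$ this is at most $2^{-u}$, and it tends to zero for fixed $u$. So its sum over these $u$ tends to zero. Assume that no such set exists.

Given $|U|\le\delta N$, put $B=\{g_ys:(s,y)\in\Gamma(U)\}$. Then $|B|\le A|U|$, so $|U\cup B|\le\delta_0N$. Also $[U,B]\ge|\Gamma(U)|$ and $[B,U]\ge|B|$. Hence

$$|\Gamma(U)|+|B|\le[U\cup B,U\cup B]+[U\cap B,U\cap B]\le(1+\eta_0)(|U|+|B|).$$

Equation (C1) follows. ∎

## Appendix D: Work Production on Checksum Processes

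Put $r=f\ln A/(\ln A-f)$, so that $0<r<\kappa(A)$. Choose $\lambda,\xi,\eta>0$ with

$$\kappa'=1-\lambda+\ln(\lambda+\xi)-(1+\eta)\Lambda/A>r.$$

Set $\rho=\kappa'/r-1$ and $d=\lfloor rn/\ln A\rfloor$. Then $F(\mu_n)\to f$ and

$$(1+\rho)\ln N\le\kappa'n. \tag{D1}$$

Take permutations satisfying Eq. (C1), and any autonomous agent. Constants in $O(\cdot)$ depend only on $A$ and $f$.

### 1. Reduction to One Block

Consider one block, with any initial memory distribution independent of that block. Let $p_t(x,s)$ be the law of $(X_t,S_t)$ for $t\le n$, and $p_t(x)$ the law of $X_t$. Define

$$i_t=\ln\frac{Np_t(X_t,S_t)}{p_t(X_t)},\qquad V=W_{0:n}+\ln\frac{Np_n(X_n,S_n)}{p_0(X_0)}.$$

The inputs of the last $d$ steps are $S_n$, and $N=A^d$. So Eq. (5) gives

$$\Big\langle \exp(W_{n:n+d})\,\frac{p_{n+d}(X_{n+d})}{Np_n(X_n,S_n)}\Big\rangle\le1.$$

By Jensen's inequality,

$$\langle W_{0:n+d}\rangle\le\langle V\rangle+H[X_{n+d}]-H[X_0]. \tag{D2}$$

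Data symbols are unpredictable. For $t\ge n$, data processing gives $H[Y_t|X_t]\ge H[Y_t|X_n,Y_{n:t}]$. Therefore

$$\sum_{t<n+d}(\ln A-H[Y_t|X_t])\le\ln N-H[S_n|X_n]=\langle i_n\rangle. \tag{D3}$$

It suffices to prove

$$\langle V+\rho\,i_n\rangle\le O(\sqrt n). \tag{D4}$$

Indeed, condition the stationary process on its phase, which can only raise the average prediction gain. Add Eq. (D2) and $\rho$ times Eq. (D3) over all complete blocks. The memory entropies telescope and are bounded, and the two incomplete blocks do not affect the rates. Dividing by the length gives Eq. (8).

Let $K=(n+1)/\delta$, and let $\mathcal G$ be the event that $i_t>\ln K$ for all $0\le t\le n$. We bound the contributions to Eq. (D4) from $\mathcal G$ and its complement separately.

### 2. Trajectories That Lose the Checksum

For $0\le t\le n$, define

$$B_t=W_{0:t}+\ln\frac{p_t(X_t)}{p_0(X_0)},\quad 
B'_t=W_{t:n}+\ln\frac{p_n(X_n,S_n)}{p_t(X_t,S_t)},\quad B''_t=i_n-i_t.$$

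The exponential of each has mean at most one. For $B_t$ this follows from Eq. (5). It also follows for $B'_t$, because along a fixed trajectory $S_t\mapsto S_n$ is a bijection. For $B''_t$, weighting by $\exp(-i_t)$ replaces $p_t(x,s)$ by at most $p_t(x)/N$. A uniform checksum independent of the memory remains so under the permutations, and under that law $\exp(i_n)$ has mean one.

Each of the three families has a member equal to zero. So its maximum over $t$ is nonnegative and, by Jensen's inequality, has mean at most $\ln(n+1)$. For every $t$,

$$V+\rho\,i_n=B_t+B'_t+\rho B''_t+(1+\rho)i_t.$$

Outside $\mathcal G$, choose $t$ with $i_t\le\ln K$. This gives

$$\langle\mathbf 1_{\mathcal G^c}(V+\rho\,i_n)\rangle\le(2+\rho)\ln(n+1)+(1+\rho)\ln K. \tag{D5}$$

### 3. Trajectories That Retain It

Suppose $\gamma=\Pr(\mathcal G)>0$, and let $Q=\Pr(\cdot\,|\mathcal G)$. Under $Q$, let $q_t$ be the law of $(X_t,S_t)$, and let $\nu_t$ be the law of $(e_t,S_t)$, where $e_t$ is the transition at step $t$. If $q_t(x,s)>0$, then $p_t(x,s)/p_t(x)>K/N$. So each $q_t(x,\cdot)$ is supported on at most $N/K$ points.

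On pairs $(e,s)$ with $e=(xy\to x'y')$, define probability measures $\alpha_0,\dots,\alpha_n$ and a bijection $\Phi$ by

$$\alpha_t(e,s)=q_t(x,s)\frac{M(e)}A,\qquad\Phi(e,s)=(\bar e,g_ys).$$

The chain rule and convexity of relative entropy give

$$D(q_0\|p_0)+\sum_{t<n}D(\nu_t\|\alpha_t)\le D(Q\|\Pr)=\ln\frac1\gamma. \tag{D6}$$

By Eq. (2), $Q$-almost surely,

$$\sum_{t<n}\ln\frac{\alpha_{t+1}(\Phi(e_t,S_t))}{\alpha_t(e_t,S_t)}=W_{0:n}+\ln\frac{q_n(X_n,S_n)}{q_0(X_0,S_0)}.$$

Take the mean under $Q$. Since $S_0$ is fixed and $\langle\ln p_n\rangle_Q\le\langle\ln q_n\rangle_Q$, Eq. (D6) yields

$$\langle V\rangle_Q\le\ln N+\ln\frac1\gamma-\sum_{t<n}D(\nu_t\|\alpha_{t+1}\circ\Phi). \tag{D7}$$

Put $\hat\alpha_t=\alpha_t\circ\Phi^t$ and $\hat\nu_t=\nu_t\circ\Phi^t$. The terms of the last sum are then $D(\hat\nu_t\|\hat\alpha_{t+1})$.

### 4. Overlap after Two Steps

For $0\le t\le n-2$, let $o_t=\sum_{e,s}\min(\hat\alpha_t,\hat\alpha_{t+2})$. Since $\Phi^2(e,s)=(e,g_{y'}g_ys)$,

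$$o_t=\sum_{e,s}\frac{M(e)}A\min\{q_t(x,s),\,q_{t+2}(x,g_{y'}g_ys)\}.$$

Let $u_x(s)=\sum_{t=0}^nq_t(x,s)$. Its support has at most $(n+1)N/K=\delta N$ points. A sum of minima is at most the minimum of the sums, and the rows of $M$ sum to one. Applying Eq. (C1) to the level sets of $u_x$ gives

$$\begin{aligned}\sum_to_t&\le\frac1A\sum_{x,s,y}\max_{y'}\min\{u_x(s),u_x(g_{y'}g_ys)\}\\
&=\frac1A\sum_x\int_0^\infty\big|\Gamma(\{u_x>\zeta\})\big|\,d\zeta\ \le\ \frac{(1+\eta)(n+1)}A.\end{aligned} \tag{D8}$$

The size of the memory has dropped out.

### 5. Cost of Small Overlap

Let $E_t=\{\hat\alpha_t>\hat\alpha_{t+2}\}$, so that

$$\hat\alpha_t(E_t^c)+\hat\alpha_{t+2}(E_t)=o_t. \tag{D9}$$

Put $\epsilon_t=\hat\alpha_{t+1}(E_t)$. For $1\le t\le n-2$, use the test function

$$\chi_t=\ln\lambda+\ln(1+\xi/\lambda)\,\mathbf 1_{E_t}+\xi\,\mathbf 1_{E_{t-1}}.$$

Checking its four possible values shows that $\exp(\chi_t)\le\lambda+\xi\mathbf 1_{E_t}+\Lambda\mathbf 1_{E_{t-1}}$. Hence

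$$\begin{aligned}\langle\chi_t\rangle_{\hat\alpha_t}&\ge\ln(\lambda+\xi)+\xi\epsilon_{t-1}-\Lambda\hat\alpha_t(E_t^c),\\
\langle\exp\chi_t\rangle_{\hat\alpha_{t+1}}&\le\lambda+\xi\epsilon_t+\Lambda\hat\alpha_{t+1}(E_{t-1}).\end{aligned}$$

We apply the variational inequality $D(\nu\|\alpha)\ge\langle\chi\rangle_\nu+1-\langle\exp\chi\rangle_\alpha$ with $\nu=\hat\nu_t$ and $\alpha=\hat\alpha_{t+1}$. The $\chi_t$ are uniformly bounded. By Pinsker's inequality, Cauchy–Schwarz, and Eq. (D6), replacing $\langle\chi_t\rangle_{\hat\nu_t}$ by $\langle\chi_t\rangle_{\hat\alpha_t}$ changes the sum over $t$ by $O(\sqrt{n\ln(1/\gamma)})$.

The $\epsilon_t$ telescope, and Eqs. (D8) and (D9) bound the terms containing $\Lambda$. The omitted divergences, at $t=0$ and $t=n-1$, are nonnegative. Thus

$$\sum_{t<n}D(\hat\nu_t\|\hat\alpha_{t+1})\ge\kappa'n-O\Big(1+\sqrt{n\ln(1/\gamma)}\Big).$$

Insert this into Eq. (D7), and use $i_n\le\ln N$ and Eq. (D1):

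$$\langle\mathbf 1_{\mathcal G}(V+\rho\,i_n)\rangle\le\gamma\ln\frac1\gamma+\gamma\,O\Big(1+\sqrt{n\ln(1/\gamma)}\Big)=O(\sqrt n),$$

uniformly in $\gamma\in(0,1]$. Together with Eq. (D5), this proves Eq. (D4) and Theorem 2. ∎
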